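# A Maximum Principle Proof of Convergence for Average Strategy Fictitious Play

Claude

*Autonomous unpublished manuscript*

*Abstract*— Xiao et al. showed that average strategy fictitious play (ASFP) with inertia converges almost surely to a pure Nash equilibrium. They assume a single-choice congestion game with affine congestion and no utility ties, and switching probabilities bounded away from 0 and 1. This paper gives a short, self-contained proof of their theorem. The proof examines one action profile, at which the worst-case probability of non-convergence is largest, and applies one averaging inequality. It needs no path to equilibrium and no repeated-trials argument or zero-one law. A refinement shows that the no-ties assumption can be dropped when the other assumptions are kept.

## I. INTRODUCTION

A basic question about learning in games is whether myopic players eventually settle at an equilibrium. Fictitious play has each player respond to an average of past behavior. Its variants for large populations often discount old observations and add inertia, a random reluctance to switch.

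ASFP is such a variant for congestion games, in which players track only the average load on each resource. Xiao, Wang, Wongpiromsarn, You, Xie, Frazzoli and Rus introduced it, proved its almost sure convergence [1, Theorem 4.1], and applied it to road pricing. It has also been used to study truck platooning [2].

The main contribution here is a simpler proof of that theorem. Among the profiles with the greatest worst-case risk of non-convergence, we take one of greatest potential. From there, with probability bounded away from zero, play either stops at an equilibrium or reaches a profile of greater potential, and hence of smaller risk. Since the present risk is an average of future risks, the greatest risk must be zero. As a second contribution, we adapt this argument to games with utility ties, still assuming affine congestion and bounded switching probabilities.

Section II reviews earlier proofs, and Section III defines the process. Section IV contains the convergence proofs. Section V treats road pricing, and Section VI concludes.

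## II. NOTATIONS AND RELATED WORK

Players $i=1,\dots,N$ choose actions from a finite set $\mathcal R$. A profile is written $x=(x_i,x_{-i})$, and it gives player $i$ the utility $U_i(x)$. Let
$$B_i(x)=\arg\max_{r\in\mathcal R}U_i(r,x_{-i}).$$
The profile $x$ is a (pure Nash) *equilibrium* if $x_i\in B_i(x)$ for all $i$. A function $\Phi$ is a *potential* if, for each $i$, the difference $\Phi(x)-U_i(x)$ does not depend on $x_i$ [3], [4].

The closest earlier argument is that of Marden, Arslan and Shamma for joint strategy fictitious play with fading memory [5], which follows Young [6, Ch. 6]. Its pattern recurs in [1] and in work on distributed learning [7], [8]. All the proofs we know for these dynamics have four steps:

1. Show that repeating a profile long enough makes the players' predictions reliable.
2. Construct a path to an equilibrium from alternating pauses and single-player moves, and bound its length.
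3. Multiply probabilities along the path to get a uniform positive chance of absorption.
4. Upgrade that chance to probability one, which takes a restart argument or a zero-one law.

We keep Step 1, together with the device of a pause followed by one move. We also use the known consequence that a strict equilibrium persists once predictions are reliable (compare [8, Lemma 2]). These facts are proved below.

Steps 2–4 are replaced by an extremal choice, adapted from the classical maximum principle for harmonic functions on a finite Markov chain [9]. In ASFP the profiles alone need not form a Markov chain, and the running averages can take infinitely many values. Taking a supremum over histories removes both obstacles.

## III. ASFP SETUP

The model is that of [1]. The actions are resources, and $n_r^{-i}(x)$ denotes the number of players other than $i$ who use resource $r$. Utilities have the form
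$$U_i(r,x_{-i})=V_{1i}(r)+V_2\big(n_r^{-i}(x)+1\big). \tag{1}$$

Fix any initial profile $x(0)$ and any weight $\lambda\in(0,1]$. A supervisor announces running averages of the loads, and each player subtracts her own contribution. This leaves player $i$ with $\bar n_r^{-i}(0)=n_r^{-i}(x(0))$ and
$$\bar n_r^{-i}(t+1)=(1-\lambda)\,\bar n_r^{-i}(t)+\lambda\, n_r^{-i}(x(t)). \tag{2}$$
Her predicted utilities and predicted best responses are
$$\bar U_i(r,t)=V_{1i}(r)+V_2\big(\bar n_r^{-i}(t)+1\big),\qquad \mathrm{BR}_i(t)=\arg\max_{r\in\mathcal R}\bar U_i(r,t). \tag{3}$$

At stage $t\ge1$, player $i$ keeps her previous action if it lies in $\mathrm{BR}_i(t)$. If it does not, she moves to an element of $\mathrm{BR}_i(t)$ with probability $\xi_i(t)$ and stays otherwise. Any rule may select that element. Given the past, the players randomize independently.

A *history* is a finite sequence $h=(x(0),\dots,x(t))$ of positive probability. We say that play *converges* if $x(t)$ equals one fixed equilibrium for all large $t$. Let $F$ be the event that play does not converge.

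## IV. CONVERGENCE ANALYSIS OF ASFP

The hypotheses of [1] are the following.

*Assumption 1:* $V_2(k)=ak+b$ for real constants $a,b$.

*Assumption 2:* There are constants $\delta_1,\delta_2$ with $0<\delta_1\le\xi_i(t)\le\delta_2<1$ for all $i$ and $t$.

*Assumption 3:* $U_i(r,x_{-i})\ne U_i(r',x_{-i})$ for all $i$, all $x_{-i}$ and all $r\ne r'$.

### A. Potential and Fading Memory

Two standard facts follow from Assumption 1. First,
$$\Phi(x)=\sum_j V_{1j}(x_j)+a\cdot\#\{(j,k):j<k,\ x_j=x_k\}$$
is a potential, because the terms involving player $i$ add up to $U_i(x)-a-b$.

Second, each play of a profile $x$ multiplies the error $\bar n_r^{-i}-n_r^{-i}(x)$ by $1-\lambda$, and this error is always at most $N$ in absolute value. After $T$ consecutive plays of $x$, every predicted utility is therefore within $|a|N(1-\lambda)^T$ of the true utility against $x_{-i}$. Fix $T\ge1$ making this bound less than half of each of the finitely many positive differences between utility values. Then, whatever happened earlier,
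$$x(t)=\dots=x(t+T-1)=x\quad\Longrightarrow\quad \mathrm{BR}_i(t+T)\subseteq B_i(x)\ \text{ for all } i. \tag{4}$$

### B. Convergence by a Maximum Principle

**Theorem 4.1** (Xiao et al. [1]): Under Assumptions 1–3, ASFP with inertia in the game (1) converges almost surely to a pure Nash equilibrium.

*Proof:* For each profile $z$, let $q(z)$ be the supremum of $\Pr(F\mid h)$ over all histories $h$ ending in $z$, with $q(z)=0$ if there are none. Among the profiles maximizing $q$, choose $x$ with the largest potential. Suppose for a contradiction that $q(x)>0$.

Put $\varepsilon=\delta_1(1-\delta_2)^{NT}$, and let $h$ be any history ending in $x$. The number $\Pr(F\mid h)$ is a weighted average of $\Pr(F\mid h')$ over the $T$-stage extensions $h'$ of $h$, and none of these exceeds $q(x)$. Hence any such extension with $\Pr(h'\mid h)\ge\varepsilon$ gives
$$\Pr(F\mid h)\le(1-\varepsilon)\,q(x)+\varepsilon\Pr(F\mid h'). \tag{5}$$

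If $x$ is an equilibrium, let $h'$ be the extension in which nobody moves. Its conditional probability is at least $\varepsilon$. Assumption 3 gives $B_i(x)=\{x_i\}$ for all $i$, so by (4) nobody ever moves again. Thus $\Pr(F\mid h')=0$, and the supremum of (5) over $h$ yields
$$q(x)\le(1-\varepsilon)\,q(x)<q(x).$$

Otherwise, some player $i$ has $B_i(x)=\{r\}$ with $r\ne x_i$. The profile $y=(r,x_{-i})$ has larger potential than $x$, so $q(y)<q(x)$. Let $h'$ be the extension in which nobody moves for $T-1$ stages and then $i$ alone moves, to $r$. By (4), its conditional probability is at least $\varepsilon$. It ends in $y$, so the supremum of (5) over $h$ yields
$$q(x)\le(1-\varepsilon)\,q(x)+\varepsilon\, q(y)<q(x).$$

Both cases are impossible. So $q$ vanishes identically, and $\Pr(F)=0$. $\square$

This completes the proof of the main theorem of [1]. The remaining results are extensions.

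### C. Convergence in the Presence of Ties

With ties, a player may leave an equilibrium after an arbitrarily long pause, since old observations can favor another of her true best responses. The analyses in [1], [5] and [8] exclude this by assumption. The maximum principle handles it once the potential is supplemented by a second coordinate.

**Theorem 4.2:** Under Assumptions 1 and 2 alone, ASFP with inertia in the game (1) converges almost surely to a pure Nash equilibrium.

*Proof:* Call player $i$ *content* at stage $t$ if $x_i(t)\in\mathrm{BR}_i(t)$. Since $V_2$ is affine, (1)–(3) give
$$\bar U_i(r,t+1)=(1-\lambda)\,\bar U_i(r,t)+\lambda\, U_i(r,x_{-i}(t)). \tag{6}$$
If $x(t)$ is an equilibrium, the action of a content player maximizes both terms on the right. She therefore keeps it and is content at stage $t+1$. (This is the argument of [1, Proposition 4.2], applied to one player at a time.)

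Give a history ending at stage $t$ the *rank*
$$\big(\Phi(x(t)),\ \text{number of players content at stage }t\big).$$
Only finitely many ranks occur, and we order them lexicographically. Let $q(\rho)$ be the supremum of $\Pr(F\mid h)$ over histories of rank $\rho$, and suppose that $q^*=\max q$ is positive. Let $\rho^*$ be the highest rank attaining $q^*$. Let $q'$ be the maximum of $q$ over higher ranks, or $0$ if there are none. Then $q'<q^*$.

Take any history $h$ of rank $\rho^*$, ending in $x$ at stage $t$. If $x$ is an equilibrium and everyone is content, then nobody moves again and $\Pr(F\mid h)=0$. Otherwise choose a player $i$ as follows:

- If $x$ is not an equilibrium, take $i$ with $x_i\notin B_i(x)$.
- If $x$ is an equilibrium, take $i$ who is not content.

With conditional probability at least $\varepsilon=\delta_1(1-\delta_2)^{NT}$, nobody moves for $T-1$ stages, and at stage $t+T$ the others stay while $i$ plays an element of $\mathrm{BR}_i(t+T)$, possibly her old action. By (4), that element lies in $B_i(x)$.

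In the first case this raises $\Phi$. In the second case $\Phi$ is unchanged, the content players remain content by (6), and $i$ joins them. Either way the rank rises.

Every history of rank $\rho^*$ thus satisfies $\Pr(F\mid h)\le(1-\varepsilon)q^*+\varepsilon q'$. Taking the supremum gives $q^*\le(1-\varepsilon)q^*+\varepsilon q'<q^*$, a contradiction. $\square$

## V. APPLICATION TO ROAD PRICING

In the trip timing model of [1], the resources are departure times, $V_2(k)=ak+b$, and $V_{1i}(r)=\alpha_i|r-\hat T_i|$, where $\hat T_i$ is the preferred time of driver $i$. Assumption 3 can fail here. A driver whose preferred time is midway between two slots is indifferent between them whenever they hold equally many other drivers.

The toll proposed in [1] adds $a(k-1)$ to the utility of each driver in a slot of load $k$.

**Corollary 5.1:** Under Assumption 2, ASFP with inertia converges almost surely to a pure Nash equilibrium of the trip timing game, with or without this toll, for all values of $\alpha_i$ and $\hat T_i$.

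*Proof:* The load-dependent utility is $ak+b$ without the toll and $2ak+b-a$ with it. Both are affine, so Theorem 4.2 applies. $\square$

## VI. CONCLUSIONS

Given the potential and the decay of old observations, the convergence theorem of [1] follows from one averaging inequality at one extremal profile. Counting content players extends the argument to ties, under the same assumptions of affine congestion and switching probabilities bounded away from 0 and 1. The speed of convergence and the efficiency of the limiting equilibrium are not addressed here.

## REFERENCES

[1] N. Xiao, X. Wang, T. Wongpiromsarn, K. You, L. Xie, E. Frazzoli, and D. Rus, "Average strategy fictitious play with application to road pricing," in *Proc. American Control Conference*, 2013, doi:10.1109/ACC.2013.6580116.

[2] F. Farokhi and K. H. Johansson, "A study of truck platooning incentives using a congestion game," arXiv:1310.5534.

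[3] R. W. Rosenthal, "A class of games possessing pure-strategy Nash equilibria," *International Journal of Game Theory*, vol. 2, pp. 65–67, 1973.

[4] D. Monderer and L. S. Shapley, "Potential games," *Games and Economic Behavior*, vol. 14, pp. 124–143, 1996.

[5] J. R. Marden, G. Arslan, and J. S. Shamma, "Joint strategy fictitious play with inertia for potential games," *IEEE Transactions on Automatic Control*, vol. 54, no. 2, pp. 208–220, 2009.

[6] H. P. Young, *Strategic Learning and Its Limits*. Oxford University Press, 2004.

[7] B. Swenson, C. Eksin, S. Kar, and A. Ribeiro, "Distributed inertial best-response dynamics," *IEEE Transactions on Automatic Control*, vol. 63, no. 12, 2018.

[8] S. Aydın and C. Eksin, "Decentralized inertial best-response with voluntary and limited communication in random communication networks," arXiv:2106.07079.

[9] P. G. Doyle and J. L. Snell, *Random Walks and Electric Networks*. Mathematical Association of America, 1984.
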